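# The Price of Reply-Only Feedback: Order-Optimal Accuracy-Delay Tradeoffs in Distributed Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study hierarchical inference with Poisson clients that share a congested link and hear from the server only in response to their own offloads, as in the per-client version of Lyapunov-EXP4. We ask how small the long-run accuracy gap can be at mean delay $D$. Suppose that each client's error probability has nonzero slope at its optimal threshold. Under uniform regularity conditions, and for $D$ above a constant, we prove that the optimal gap has order $1/(D+R(D^2))$. Here $R(\tau)$ measures how many tasks in a window of length $\tau$ come from a client already seen in that window. For $K$ equally active clients, the gap has order $1/D$ up to $D=K^{1/3}$, then $K/D^4$ up to $D=K^{1/2}$, and only then the classical order $1/D^2$. If the error curves are instead flat near the thresholds, the gap decays with an exponent of order $\min\{D,\sqrt{D^3/K}\}$. The lower bounds allow any scheduler, known statistics and replies of any length. The matching policy uses known statistics and immediate acknowledgments.**

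***Index Terms*—hierarchical inference, computation offloading, utility-delay tradeoff, decentralized control, lower bounds**

## I. Introduction

In hierarchical inference, a device classifies each task with a small local model and may send doubtful tasks to an accurate model at a server. When many devices share the link to that server, accuracy and delay compete. The best accuracy requires a link that is almost always busy with the most doubtful tasks, and such a link has a long queue.

The severity of this conflict depends on what the clients know about the queue. Clients that know nothing can use fixed thresholds and leave a little capacity unused. They then lose accuracy of order $1/D$ at mean delay $D$. Clients that always see the queue can correct its fluctuations, and the loss typically falls to order $1/D^2$.

The distributed scheme of Beytur, Aydin, de Veciana and Vikalo [1] lies between these cases. Their algorithm, Lyapunov-EXP4 (Ly-EXP4), is stated to have optimality gap $O(1/V)$, apart from discretization, with a virtual queue of mean $O(V)$. They also propose running one instance at each client. Such an instance receives a congestion signal only when its own client offloads. The server therefore has no way to tell a silent client that the link is about to run dry.

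We determine how far the $[O(1/V),O(V)]$ tradeoff can be improved by any policy with this information pattern. We call such policies *reply-driven*. With $K$ equally active clients, no improvement in order is possible until the backlog reaches $K^{1/3}$. Beyond that point, new decay laws hold before the classical ones take over.

### A. Related Work

Online learning of offloading thresholds is studied in [2], [3], and [4] treats hierarchies with several layers. Saketos et al. [5] prove regret bounds for deferring to a congested expert, with one decision maker who observes the queue. These works concern the cost of unknown statistics. The cost studied here remains when all statistics are known.

The $[O(1/V),O(V)]$ tradeoff is the standard guarantee of the drift-plus-penalty method [6]. For controllers that see the queue, Berry and Gallager [7] proved a square-root lower bound for power and delay. Neely [8] obtained logarithmic utility-delay tradeoffs, and Kim and Randhawa [9] analyzed dynamic pricing. The closest results are those of Qu and Varma [10], for a birth-death queue with a controlled arrival rate. They show that gap $\epsilon$ requires mean queue length $\Theta(\epsilon^{-1/2})$ for smooth, strictly curved rewards and $\Theta(\log(1/\epsilon))$ for linear rewards. Our results give the same orders for one client, and lower bounds that are larger by a power of $K$ for many clients.

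Limited information has also been studied in scheduling and load balancing. Delayed state information can shrink a throughput region [11], and shared randomness helps distributed users optimize time averages [12]. Delay lower bounds are known under limits on memory and messages [13] and on lookahead [14]. In the congestion control model of [15], a server can adjust a client only after hearing from it, and the lower bound there concerns convergence time. We know of no earlier characterization of the utility-delay tradeoff under this restriction.

Our policy borrows three ideas. A restoring drift inversely proportional to the backlog appears in [10], and exponential Lyapunov functions are used in [8]. Accounting for control actions that have been issued but have not yet taken effect goes back to Smith [16].

### B. Contributions

All results assume a binding capacity and nondegenerate optimal thresholds (Assumption 1).

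- We prove a lower bound on the gap of every reply-driven policy, for arbitrary client arrival rates, when the error curves have a common margin exponent (Theorem 1). It also holds for the virtual queue of [1], and when clients may occasionally query the server (Corollary 1).
- We give a policy that matches this bound on the link up to a constant factor, for all delays above a constant (Theorem 2). The factor does not depend on the number of clients or their rates. The policy uses known statistics and immediate acknowledgments.
- For error curves that are flat near the thresholds, we determine the decay exponent up to a constant factor (Theorem 3).

## II. System Model for Distributed Hierarchical Inference

There are $K$ clients. Client $k$ receives tasks as an independent Poisson process of rate $\lambda_k>0$, and time is scaled so that $\sum_k\lambda_k=1$. Task $n$ arrives at time $T_n$ at client $K_n$. It has three marks, drawn independently across tasks. Given $K_n=k$, they are as follows.

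- The *rank* $U_n$ is the quantile of the local confidence within the client's confidence distribution, with ties broken at random. It is uniform on $[0,1]$.
- The indicator $Y_n$ of a local error has conditional mean $e_k(U_n)$. We call $e_k$ the *error curve*.
- The size $X_n\in[0,1]$ has mean $m_k$ and is independent of $(U_n,Y_n)$.

The client sees $U_n$ and chooses $I_n\in\{0,1\}$, where $1$ means offloading. Offloaded tasks are classified correctly.

The link starts empty and transmits work at rate at most $\gamma$. Thus the utilization budget of [1] plays the role of link capacity. An offloaded task may be answered at any time after its transmission ends. Let $L(t)$ be the number of unanswered offloaded tasks and $W(t)\le L(t)$ the untransmitted work. Let $A(t)$ be the total work offloaded by time $t$, and $J(t)$ the total unused capacity. Then $J$ is nondecreasing and

$$A(t)+J(t)=\gamma t+W(t). \tag{1}$$

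Let $\mathcal F_t$ be generated by all tasks that arrive by time $t$, including their marks, and by an independent seed containing all private and shared randomness.

**Definition 1** (Causal Policy)**.** *A policy is causal if $I_n$ is a function of the seed, the earlier tasks and $(T_n,K_n,U_n)$, and if transmissions and answers are adapted to $(\mathcal F_t)$.*

**Definition 2** (Reply-Driven Policy)**.** *A causal policy is reply-driven if the following holds for every time $s$. If client $k$ has no unanswered task at time $s$, and its next task has arrival time $t$ and rank $u$, then its decision on that task is $\psi_{s,k}(t,u)$ for an $\mathcal F_s$-measurable function $\psi_{s,k}$.*

Definition 2 holds whenever a client receives information only between one of its offloads and the corresponding answer. It allows synchronized clocks, unlimited memory and replies that contain the entire history. The server may even withhold an answer to stay in contact, at the cost of delay. Broadcasts to silent clients are excluded.

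Per-client Ly-EXP4 is reply-driven, because its loss estimates vanish on tasks that are not offloaded [1, Eq. (23)].

### A. Problem Formulation

**Assumption 1.** *There are a constant $a\in(0,1/4]$, a price $\nu\ge a$ and thresholds $u_k^*\in[2a,1-2a]$ such that $m_k\ge a$ for all $k$, $\sum_k\lambda_km_ku_k^*=\gamma$, and*

$$e_k(u)\ge\nu m_k\ \text{ for } u<u_k^*,\qquad e_k(u)\le\nu m_k\ \text{ for } u>u_k^*.$$

Apart from the bounds involving $a$, these are the Lagrangian conditions for $I_n^*=\mathbb I\{U_n<u^*_{K_n}\}$ to solve the multiple-threshold problem of [1]. They imply $2a^2\le\gamma\le1$ and $\nu\le1/a$.

The *margin* $g_k(u)=|e_k(u)-\nu m_k|$ is the cost of departing from $I_n^*$. We consider two alternative conditions on it.

**Assumption 2** (Margin Exponent)**.** *For some $\alpha\ge0$, all $k$ and all $u\ne u_k^*$,*

$$a|u-u_k^*|^\alpha\le g_k(u)\le a^{-1}|u-u_k^*|^\alpha .$$

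**Assumption 3** (Plateau)**.** *For all $k$, $g_k(u)=0$ whenever $|u-u_k^*|\le2a$.*

A nonzero slope at the threshold corresponds to $\alpha=1$, and a jump to $\alpha=0$. Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and $\alpha$. The symbol $\asymp$ denotes equality up to such constants.

For a nonnegative process $F$, write

$$\langle F\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[F(s)]\,ds .$$

This operation is subadditive and invariant under time shifts. The *delay* of a policy is $\langle L\rangle$. By Little's law, this is the mean delay per task when local tasks count as zero. The *gap* of a policy $\pi$ is

$$\epsilon(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{T_n\le T}Y_n(I_n^*-I_n).$$

Our object of study is

$$\epsilon^*(D)=\inf\{\epsilon(\pi):\ \pi\text{ is reply-driven and }\langle L\rangle\le D\}. \tag{2}$$

## III. The Optimal Tradeoff for Reply-Driven Policies

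### A. Repeat Tasks and the Lower Bound

Call task $n$ a *deviation* if $I_n\ne I_n^*$. Let $G(t)$ be the sum of $g_{K_n}(U_n)$ over deviations up to time $t$. For a window $(s,s+\tau]$, write $\Delta G=G(s+\tau)-G(s)$, and define $\Delta A$ and $\Delta J$ in the same way. Averages of window quantities are taken over $s$.

**Lemma 1.** *Under Assumption 1, every causal policy with $\langle W\rangle<\infty$ satisfies $\mathbb E[W(T)]/T\to0$ and*

$$\epsilon(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E[G(T)+\nu J(T)]. \tag{3}$$

*In particular, $\langle\Delta G\rangle\le\tau\epsilon(\pi)$ and $\langle\Delta J\rangle\le\tau\epsilon(\pi)/a$ for every $\tau>0$.*

Appendix A contains the proof.

The arrival rates enter our results only through the *repeat function*

$$R(\tau)=\sum_k\min\{\lambda_k\tau,\ (\lambda_k\tau)^2\}. \tag{4}$$

In a window of length $\tau$, the expected number of tasks that are not their client's first is $\sum_k(\lambda_k\tau-1+e^{-\lambda_k\tau})$. This lies between $R(\tau)/e$ and $R(\tau)$. The function $R$ is continuous, strictly increasing and unbounded, and

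$$R(\tau)\le\tau,\qquad xR(\tau)\le R(x\tau)\le x^2R(\tau)\quad\text{for }x\ge1. \tag{5}$$

**Theorem 1** (Lower Bound)**.** *Under Assumptions 1 and 2, every reply-driven policy with delay at most $D$, where $D\ge1$, satisfies*

$$\epsilon(\pi)\ \ge\ \frac cD\left(1+\frac{R(D^2)}D\right)^{-\alpha}. \tag{6}$$

The proof is in Appendix B, and the idea is as follows. Over a window whose length is a large multiple of $D^2$, the work offered by the optimal thresholds fluctuates by more than the queue can absorb. Order $D$ decisions must be changed in response. A client's first task in the window generally cannot respond, because the client has heard nothing new. The corrections must therefore come from $O(D+R(D^2))$ tasks. The fewer such tasks there are, the further from the threshold the policy must reach.

**Corollary 1.** *Under Assumptions 1 and 2 and for $D\ge1$, the bound (6) also holds in each of the following settings.*

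*(i) Tasks are answered instantly, the policy is reply-driven, and $D$ bounds the time-average mean of the virtual queue $Q_{n+1}=\max[Q_n+I_nX_n-\gamma,0]$ of [1], with $Q_1=0$.*

*(ii) The delay is at most $D$, and a client may query the server about a task and then take any causal decision on it. The rule $\psi_{s,k}$ may return "query", and the long-run expected rate of queries is at most $a^6/(72D)$.*

### B. Threshold Leases: A Matching Policy

Our policy sets every threshold slightly below its optimal value, so that the queue tends to drain. When the backlog is low, the server attaches *leases* to its acknowledgments. A lease raises the recipient's threshold for a limited time. We assume that the server learns the size of a task when it is offloaded and acknowledges it at once. Negligible feedback delay is also assumed in [1].

A lower backlog needs a faster and stronger response, so leases come in levels. Fix parameters $V\ge1/a$ and $\Lambda\ge1$. For $j=0,1,\dots$, set

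$$w_j=2^{-j}V,\qquad \tau_j=\frac{w_j^2}{16\Lambda},\qquad v_j=\frac{w_j}{4a^2R(\tau_j)},\qquad \ell_{jk}=\min\{\tau_j,1/\lambda_k\}. \tag{7}$$

A level-$j$ lease raises the threshold of client $k$ by $v_j$ for time $\ell_{jk}$. Level $j$ is *active* if $v_j\le a$. Only active levels are used, and all sums over $j$ run over them. By (5),

$$2v_j\le v_{j+1}\le8v_j. \tag{8}$$

Hence the active levels form a finite, possibly empty, initial segment, and $\sum_jv_j\le2a$.

Let $\rho_{jk}(t)$ be the remaining time of client $k$'s level-$j$ lease, or zero if it holds none. The client uses the threshold

$$\theta_k=u_k^*-\frac1V+\sum_jv_j\mathbb I\{\rho_{jk}>0\}\ \in\ [u_k^*-a,\ u_k^*+2a]. \tag{9}$$

The server tracks the expected extra work that outstanding leases will bring, and a corresponding forecast of the backlog:

$$P_j=v_j\sum_k\lambda_km_k\rho_{jk},\qquad S_j=W+\tfrac12P_j. \tag{10}$$

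Because of the factor $1/2$, a lease pushes $S_j$ upward both when it is granted and while it runs. Every client therefore contributes to the restoring drift, whether or not it already holds a lease.

**Algorithm 1** Threshold Leases

1. Start with all $\rho_{jk}=0$. Positive timers decrease at unit rate. The link serves tasks first-come first-served at full rate and answers them on completion.
2. On receiving task $n$, client $k=K_n$ offloads it if $U_n<\theta_k$.
3. If the task is offloaded, the server examines each active level $j$, using the values just before $T_n$. It sets $\rho_{jk}=\ell_{jk}$ if $S_j<w_j$, $P_j\le w_j/4$ and $\rho_{jk}=0$.
4. The acknowledgment tells client $k$ which levels were granted.

This policy is reply-driven. Let $\bar G=\limsup_T\mathbb E[G(T)]/T$ and $\bar J=\limsup_T\mathbb E[J(T)]/T$.

**Proposition 1** (Drift Analysis)**.** *Under Assumption 1, Algorithm 1 has delay at most $2V/a^3$ and satisfies $\bar J\le1/V$. With $\eta=1/(e^{\Lambda/8}-1)$, every active level $j$ satisfies*

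$$p_j:=\langle\mathbb I\{S_j<w_j\}\rangle\le\eta^j,\qquad \bar J\le\frac{\Lambda}{2w_j}\,\eta^{j+1}. \tag{11}$$

Appendix C contains the proof. For a large enough constant $\Lambda$, the strong leases are so rare that their total cost is within a constant of the bound for level $0$.

**Theorem 2** (Optimal Tradeoff)**.** *Under Assumptions 1 and 2, for every $D\ge2/a^4$,*

$$\epsilon^*(D)\ \asymp\ \frac1D\left(1+\frac{R(D^2)}D\right)^{-\alpha}. \tag{12}$$

*Algorithm 1 attains this order with $V=a^3D/2$ and $\Lambda=8\log(1+4\cdot8^\alpha)$.*

The proof is in Appendix D. For $\alpha=1$, the law reads $\epsilon^*(D)\asymp1/(D+R(D^2))$.

### C. Extension to Flat Error Curves

On a plateau, small threshold changes cost nothing. The remaining difficulty is to react before the link becomes idle. Collecting $D$ repeat tasks takes time about $R^{-1}(D)$. A fluctuation of size $D$ within that time has a Gaussian exponent of order

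$$\Gamma(D)=\frac{D^2}{R^{-1}(D)}. \tag{13}$$

The next theorem shows that this exponent governs the tradeoff.

**Theorem 3** (Plateau Tradeoff)**.** *Under Assumptions 1 and 3, for every $D\ge2/a^4$,*

$$\frac cD\,e^{-C\,\Gamma(D)}\ \le\ \epsilon^*(D)\ \le\ \frac CD\,e^{-c\,\Gamma(D)}. \tag{14}$$

*The upper bound is attained by Algorithm 1. The lower bound needs only Assumption 1.*

The proof is in Appendix E.

## IV. Examples

We now evaluate the bounds in three settings, always with $D\ge2/a^4$.

### A. Equally Active Clients

If $\lambda_k=1/K$, then $R(\tau)=\min\{\tau,\tau^2/K\}$. For $\alpha=1$, Theorem 2 gives three regimes.

| Delay | Order of the optimal gap |
|---|---|
| $D\le K^{1/3}$ | $1/D$ |
| $K^{1/3}\le D\le K^{1/2}$ | $K/D^4$ |
| $D\ge K^{1/2}$ | $1/D^2$ |

By Corollary 1(i), no reply-driven policy improves the order of the $[O(1/V),O(V)]$ guarantee when $V\le K^{1/3}$.

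For comparison, statistically identical clients that hear every acknowledgment can act as a single client and attain $O(1/D^2)$. At $D=K^{1/3}$, restricting each reply to its own client therefore increases the gap by a factor of order at least $K^{1/3}$.

### B. Unequally Active Clients

Let $\lambda_k\propto k^{-z}$ with $1/2<z<1$, and allow constants to depend on $z$. For $K^{1-z}\le\tau\le K$, put $k_0=K(\tau/K)^{1/z}$. Then $\lambda_k\tau\asymp(k_0/k)^z$, and splitting (4) at $k_0$ gives $R(\tau)\asymp k_0$. For $\alpha=1$,

$$\epsilon^*(D)\asymp\frac{K^{1/z-1}}{D^{2/z}}\qquad\text{when } K^{(1-z)/(2-z)}\le D\le K^{1/2}.$$

Every decay exponent between $2$ and $4$ thus occurs in the middle regime for some traffic profile.

### C. A Confidence Model with a Plateau

In the synthetic model of [1, Eq. (33)], confidence is uniform on $(0.1,0.9)$ after a local error and uniform on $(0.5,1)$ otherwise. Take identical clients with local error probability $\bar e\in(0,1)$ and mean size $m$. The error curve is then constant between ranks $\bar e/2$ and $(4+\bar e)/5$.

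If $\gamma/m$ lies strictly between these ranks, Assumptions 1 and 3 hold for some $a$, and

$$\Gamma(D)=\min\{D,\ \sqrt{D^3/K}\}.$$

Inverting (14) shows that a sufficiently small gap $\epsilon\le1/K$ requires, and is attained with, delay of order

$$K^{1/3}\log^{2/3}(1/\epsilon)+\log(1/\epsilon).$$

With a single client, only the logarithmic order remains.

## V. Conclusion

Under our regularity conditions, the accuracy-delay tradeoff of reply-driven offloading is determined by how often clients return within the time scale on which the queue fluctuates. With $K$ equally active clients, the drift-plus-penalty order cannot be improved below backlog $K^{1/3}$. Threshold leases attain the optimal order under a margin exponent, and the optimal order of the decay exponent on a plateau.

Our lower bounds cover learning algorithms, but we have not shown that a learner can attain them. Sharp constants and the value of a limited number of unsolicited server messages also remain open.

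## Appendix

### A. Proof of Lemma 1

Condition on the seed, the earlier tasks and $(T_n,K_n,U_n)$. This fixes $I_n$ and $I_n^*$, and $Y_n-\nu X_n$ has conditional mean $e_{K_n}(U_n)-\nu m_{K_n}$. By Assumption 1, the product of this mean with $I_n^*-I_n$ is almost surely $g_{K_n}(U_n)\mathbb I\{I_n\ne I_n^*\}$. Since $\mathbb E\sum_{T_n\le T}I_n^*X_n=\gamma T$, equation (1) gives

$$\mathbb E\sum_{T_n\le T}Y_n(I_n^*-I_n)=\mathbb E[G(T)]+\nu\big(\gamma T-\mathbb E[A(T)]\big)=\mathbb E[G(T)+\nu J(T)-\nu W(T)].$$

Next, $\mathbb E[W(T)]\le T$ and $\mathbb E[W(T+t)]\ge\mathbb E[W(T)]-t$. Therefore

$$\tfrac12\big(\mathbb E[W(T)]\big)^2\le\int_0^{2T}\mathbb E[W(t)]\,dt=O(T).$$

Thus $\mathbb E[W(T)]/T\to0$, which proves (3). The window bounds follow from $\nu\ge a$ and from $\int_0^T(F(s+\tau)-F(s))\,ds\le\tau F(T+\tau)$, valid for any nonnegative nondecreasing $F$. □

### B. Proofs of Theorem 1 and Corollary 1

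Call a task in $(s,s+\tau]$ *blind* if it is its client's first task in the window and that client has no unanswered task at time $s$. Call all other tasks *informed*, and let $H$ be their number. At most $L(s)$ first tasks are informed, so for every $\tau$,

$$\mathbb E[H\mid\mathcal F_s]\le L(s)+R(\tau). \tag{15}$$

Write $\epsilon=\epsilon(\pi)$ and set

$$\kappa=\frac{36}{a^6},\qquad\tau=\kappa D^2,\qquad h=\frac1{2\kappa^2}\left(1+\frac{R(D^2)}D\right)^{-1},\qquad \omega=\frac{\epsilon\tau}{ah^\alpha}.$$

With all sums taken over the window, define

$$\xi=\sum I_n^*X_n-\gamma\tau,\qquad \xi_{\rm b}=\sum_{\rm blind}(I_n-I_n^*)X_n,\qquad \xi_{\rm i}=\sum_{\rm informed}(I_n-I_n^*)X_n.$$

Let $\mu=\mathbb E[\xi_{\rm b}\mid\mathcal F_s]$. By (1),

$$\xi+\mu=W(s+\tau)-W(s)-\Delta J-\xi_{\rm i}-(\xi_{\rm b}-\mu). \tag{16}$$

*Step 1: the left side is large.* The variable $\xi$ is centered compound Poisson and is independent of $\mathcal F_s$. Its variance satisfies

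$$\sigma^2\ge2a^3\tau\ge16a^6\tau=(24D)^2.$$

Its jumps have magnitude at most one, so $\mathbb E[\xi^4]\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\sigma^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E[\xi^4])^{1/3}$, and hence $\mathbb E|\xi|\ge\sigma/2$.

For any constant $x$, we have $\mathbb E|\xi+x|\ge\max\{|x|,\ \mathbb E|\xi|-|x|\}\ge\sigma/4$. Conditioning on $\mathcal F_s$ yields

$$\mathbb E|\xi+\mu|\ge6D. \tag{17}$$

*Step 2: informed tasks.* A deviation with $|U_n-u^*_{K_n}|>h$ adds at least $ah^\alpha$ to $G$. By Lemma 1, the average number of such deviations per window is at most $\omega$.

Whether a task is informed depends only on $\mathcal F_s$ and on the arrival times and clients in the window. It is therefore independent of the task's rank. By (15), the average number of informed tasks with $|U_n-u^*_{K_n}|\le h$ is at most $2h(D+R(\tau))$. Since $R(\tau)\le\kappa^2R(D^2)$, this is at most $D$. Thus

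$$\langle|\xi_{\rm i}|\rangle\le D+\omega. \tag{18}$$

*Step 3: blind tasks.* Given $\mathcal F_s$, Definition 2 makes each client's contribution to $\xi_{\rm b}$ a function of its own tasks in the window. These contributions are conditionally independent. Each lies in $[-1,1]$ and vanishes unless a deviation occurs.

It follows that $\mathbb E[(\xi_{\rm b}-\mu)^2]$ is at most the expected number of deviations in the window. Splitting the deviations at distance $h$ as in Step 2, and applying Jensen's inequality, gives

$$\langle|\xi_{\rm b}-\mu|\rangle\le\sqrt{2h\tau+\omega}\le\sqrt{D^2/2+\omega}. \tag{19}$$

*Step 4: conclusion.* We have $\langle W\rangle\le D$ and $\langle\Delta J\rangle\le\epsilon\tau/a\le\omega$. Taking absolute values in (16) and averaging gives

$$6D\le3D+2\omega+\sqrt{D^2/2+\omega}. \tag{20}$$

If $\omega\le D/2$, the right side is at most $5D$, a contradiction. Hence $\epsilon>ah^\alpha/(2\kappa D)$, which is (6). □

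*Proof of Corollary 1(i).* Let $N(t)$ count all arrivals, and let $Q(t)$ be the virtual queue after the last arrival by time $t$. Then $A+J=\gamma N+Q$, where the nondecreasing process $J$ now accumulates the truncations at zero. Since $\mathbb E[N(t)]=t$, Appendix A applies with $Q$ in place of $W$.

Equation (15) holds with $L=0$. Equation (16) holds with $Q$ in place of $W$ and $\xi=\sum(I_n^*X_n-\gamma)$. This variable is again centered compound Poisson, with jumps in $[-1,1]$. Because $\mathbb P(I_n^*=0)\ge2a$, its variance is at least $2a\gamma^2\tau\ge8a^5\tau\ge16a^6\tau$. The four steps now apply as written. □

*Proof of Corollary 1(ii).* Move the queried blind tasks from $\xi_{\rm b}$ to $\xi_{\rm i}$. Step 3 still applies, because $\psi_{s,k}$ determines whether a blind task is queried. The right sides of (18) and (20) increase by at most $\tau a^6/(72D)=D/2$. The contradiction remains, since $5.5D<6D$. □

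### C. Proof of Proposition 1

*Step 1: deterministic bounds.* From (4) and (7),

$$\sum_k\lambda_k^2\ell_{jk}=\frac{R(\tau_j)}{\tau_j}\le1,\qquad v_j\sum_k\lambda_k^2\ell_{jk}=\frac{4\Lambda}{a^2w_j}. \tag{21}$$

Thus $v_j\ge4\Lambda/(a^2w_j)$, and every active level has $w_j\ge4$. A grant adds at most $v_j\le1/4$ to $P_j$, and it is made only when $P_j\le w_j/4$. At all times, therefore,

$$P_j\le w_j/2. \tag{22}$$

The state $(W,\rho)$ is a Markov process that moves deterministically between jumps. Jumps occur at rate at most one. Let $\mathcal A$ be its generator. By the *drift* of a quantity we mean its deterministic derivative plus its expected jump per unit time.

Between jumps, $P_j$ decreases at rate $b_j=v_j\sum_k\lambda_km_k\mathbb I\{\rho_{jk}>0\}$. Let $q_j$ be the expected rate at which grants increase $P_j$. With $\bar m=\sum_k\lambda_km_k\in[a,1]$, equation (9) shows that $W$ has drift

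$$\gamma\mathbb I\{W=0\}-\bar m/V+\sum_jb_j. \tag{23}$$

*Step 2: delay.* Put $M=W+\sum_jP_j$. By (22), $\sum_jP_j\le V$. If $M>2V$, then $W>V$ and no lease is granted, so $M$ has drift $-\bar m/V\le-a/V$. The jumps of $M$ are at most $2$. For $f(x)=((x-2V)^+)^2$, we get

$$\mathcal Af(M)\le4-\frac{2a}V(M-2V)^+.$$

Dynkin's formula, with $f\ge0$ and $f(M(0))=0$, gives $\langle(M-2V)^+\rangle\le2V/a$. Hence $\langle W\rangle\le3V/a$.

An offloaded task is answered within time $(W(T_n-)+1)/\gamma$. Summing this bound over all arrivals, which are Poisson with unit rate, gives

$$\langle L\rangle\le(\langle W\rangle+1)/\gamma\le2V/a^3.$$

Also $\mathbb E[A(T)]\ge(\gamma-1/V)T$. Equation (1) and Lemma 1 then give $\bar J\le1/V$.

*Step 3: restoring drift.* By (23), the drift $d_j$ of $S_j$ satisfies

$$d_j\ge\gamma\mathbb I\{W=0\}-1/V+(b_j+q_j)/2.$$

Suppose that $S_j<w_j$. We claim that $b_j+q_j\ge4\Lambda/w_j$.

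- If $P_j>w_j/4$, then $b_j\ge P_j/\tau_j\ge4\Lambda/w_j$, because no level-$j$ timer exceeds $\tau_j$.
- If $P_j\le w_j/4$, a client that holds a level-$j$ lease contributes $v_j\lambda_km_k$ to $b_j$. Any other client contributes $\lambda_k\theta_k\cdot v_j\lambda_km_k\ell_{jk}$ to $q_j$. Both amounts are at least $a^2v_j\lambda_k^2\ell_{jk}$, since $m_k,\theta_k\ge a$ and $\lambda_k\ell_{jk}\le1$. Summing over $k$ and using (21) proves the claim.

Since $1/V\le\Lambda/w_j$, we conclude that

$$d_j\ge\Lambda/w_j+\gamma\mathbb I\{W=0\}\qquad\text{whenever }S_j<w_j. \tag{24}$$

*Step 4: comparing adjacent levels.* Put $\beta=\Lambda/(2w_j)$, $y(x)=\beta(w_j-x)^+$ and $f=e^y-1-y$. The function $f$ is continuously differentiable and bounded on $[0,\infty)$. It has $f'=-\beta(e^y-1)$, and $f''=\beta^2e^y\mathbb I\{x<w_j\}$ is nonincreasing.

The jumps of $S_j$ lie in $[0,9/8]$ and occur at rate at most one. Taylor's formula therefore gives $\mathcal Af(S_j)\le f'(S_j)d_j+f''(S_j)$. With $y=y(S_j)$, inequality (24) yields

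$$\mathcal Af(S_j)\le\beta^2\mathbb I\{S_j<w_j\}-(e^y-1)\big(\beta^2+\beta\gamma\mathbb I\{W=0\}\big).$$

Applying Dynkin's formula and averaging over time, we obtain

$$\Big\langle(e^y-1)\Big(1+\frac\gamma\beta\mathbb I\{W=0\}\Big)\Big\rangle\le p_j. \tag{25}$$

If $W<w_j/2$, then (22) gives $S_j<3w_j/4$, so $e^y-1\ge1/\eta$. This applies when $W=0$. If level $j+1$ is active, it also applies when $S_{j+1}<w_{j+1}$. Hence (25) gives

$$p_{j+1}\le\eta p_j,\qquad \bar J=\gamma\langle\mathbb I\{W=0\}\rangle\le\beta\eta p_j.$$

Together with $p_0\le1$, this proves (11). □

### D. Proof of Theorem 2

Theorem 1 gives the lower bound. With the stated parameters, Proposition 1 bounds the delay by $D$, and $\eta=8^{-\alpha}/4$. By Lemma 1, the gap is at most $\bar G+\bar J/a$.

By Assumption 2, client $k$ adds to $G$ at expected rate at most $\lambda_k|\theta_k-u_k^*|^{\alpha+1}/a$. By (8), the total size of its leases is at most twice the largest one. Thus

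$$|\theta_k-u_k^*|^{\alpha+1}\le V^{-\alpha-1}+\sum_j(2v_j)^{\alpha+1}\mathbb I\{\rho_{jk}>0\}.$$

Client $k$ receives level-$j$ leases at rate at most $\lambda_k\mathbb I\{S_j<w_j\}$, so $\langle\mathbb I\{\rho_{jk}>0\}\rangle\le\lambda_k\ell_{jk}p_j$. Using (21) and (11),

$$\bar G\le CV^{-\alpha-1}+C\sum_j\frac{v_j^\alpha\eta^j}{w_j}. \tag{26}$$

Suppose first that level $0$ is active. Then $1/V\le v_0\le a$ by (21). By (8), the $j$th term of the sum in (26) is at most $2^{-j}v_0^\alpha/V$. Hence $\bar G\le Cv_0^\alpha/V$.

Let $i$ be the last active level. Since $8^{i+1}v_0\ge v_{i+1}>a$, inequality (11) gives

$$\bar J\le\frac\Lambda V(2\eta)^i\le\frac\Lambda V8^{-\alpha i}\le\frac\Lambda V\left(\frac{8v_0}a\right)^\alpha.$$

If no level is active, then $v_0>a$. In that case (26) and $\bar J\le1/V$ bound the gap by $C/V$.

In both cases, the gap is at most $C\min\{1,v_0\}^\alpha/V$. Finally, $\tau_0=a^6D^2/(64\Lambda)$, so (5) gives $R(\tau_0)\ge cR(D^2)$. Hence $v_0\le CD/R(D^2)$, and (12) follows. □

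### E. Proof of Theorem 3

*Upper bound.* Take $V=a^3D/2$ and $\Lambda=\max\{1,\ a^6\Gamma(D)/64\}$. The delay is at most $D$. By (9) and Assumption 3, $G=0$, so the gap is at most $\bar J/a$.

If $a^6\Gamma(D)/64<1$, the bound $\bar J\le1/V$ suffices. Otherwise $\tau_0=R^{-1}(D)$ and $v_0=a/8$, so level $0$ is active. Using (11) and $x/(e^x-1)\le e^{-x/2}$,

$$\bar J\le\frac{\Lambda}{2V(e^{\Lambda/8}-1)}\le\frac4Ve^{-\Lambda/16}.$$

*Lower bound.* Fix a reply-driven policy with delay at most $D$ and gap $\epsilon$. Set

$$\tau=\min\{R^{-1}(D),D^2\},\qquad\Gamma_1=\frac{D^2}\tau=\max\{1,\Gamma(D)\},\qquad\delta=\frac{26D}{\gamma\tau}.$$

A subscript $s$ denotes conditioning on $\mathcal F_s$.

*Case 1: $\delta>1$.* Here $D<26\Gamma_1/\gamma$. Consider windows of length $3D/\gamma$. If $L(s)\le2D$ and no task arrives in the window, then $\Delta J\ge D$. By Markov's inequality, the first event has average probability at least $1/2$. The second is independent of it and has probability $e^{-3D/\gamma}$. Lemma 1 gives

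$$\epsilon\ge\frac{a\gamma}6e^{-3D/\gamma}\ge\frac{a\gamma}6e^{-78\Gamma_1/\gamma^2}.$$

*Case 2: $\delta\le1$.* Use windows of length $\tau$. Let $\mathcal E_s\in\mathcal F_s$ be the event $L(s)+\mathbb E_s[L(s+\tau)]\le4D$. By Markov's inequality, $\langle\mathbb I\{\mathcal E_s\}\rangle\ge1/2$. We work on this event.

Set $\psi_{s,k}=0$ for clients with an unanswered task at time $s$, and define

$$A^0=\sum_{s<T_n\le s+\tau}\psi_{s,K_n}(T_n,U_n)X_n.$$

Given $\mathcal F_s$, this variable is compound Poisson. Its terms agree with those of $\Delta A$ on blind tasks, so $|\Delta A-A^0|\le H$. By (1), $\Delta A\le\gamma\tau+L(s+\tau)$. Using (15) and $R(\tau)\le D$,

$$\mathbb E_s[A^0]\le\gamma\tau+5D.$$

Let $\mathbb P'$ be the law under which all arrival rates are multiplied by $1-\delta$ during the window, with the policy unchanged. The functions $\psi_{s,k}$ are unaffected, because they are $\mathcal F_s$-measurable. Therefore

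$$\mathbb E'_s[A^0]=(1-\delta)\mathbb E_s[A^0]\le\gamma\tau-21D,\qquad \mathrm{Var}'_s(A^0)\le\tau\le D^2.$$

The count behind (15) also gives $\mathbb E'_s[H]\le L(s)+R((1-\delta)\tau)\le5D$. Equation (1) now implies

$$\Delta J\ge\gamma\tau-\Delta A-L(s)\ge21D-\big(|A^0-\mathbb E'_s[A^0]|+H+L(s)\big).$$

The expression in parentheses has $\mathbb P'_s$-mean at most $D+5D+4D=10D$. Hence $\mathbb P'_s(\Delta J\ge D)\ge1/2$.

If $N$ is the number of arrivals in the window, then $d\mathbb P'/d\mathbb P=e^{\delta\tau}(1-\delta)^N$. This ratio is independent of $\mathcal F_s$ under $\mathbb P$ and has second moment $e^{\delta^2\tau}$. By the Cauchy-Schwarz inequality,

$$\mathbb P_s(\Delta J\ge D)\ge\tfrac14e^{-\delta^2\tau}\qquad\text{on }\mathcal E_s.$$

Thus $\langle\Delta J\rangle\ge(D/8)e^{-\delta^2\tau}$. Lemma 1 and $\tau\le D^2$ give

$$\epsilon\ge\frac a{8D}\exp\!\big(-(26/\gamma)^2\,\Gamma_1\big).$$

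In both cases, (14) follows from $\gamma\ge2a^2$, $D\ge1$ and $\Gamma_1\le1+\Gamma(D)$. □
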